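\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{Fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of Varron's clustering rates and Chung type law for uniform samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reprove three theorems of Varron under their original bandwidth conditions. The first two give the clustering rate $(\log\log n)^{-2/3}$ for the uniform empirical and quantile processes and for their local versions. We obtain this rate by soft thresholding of self-normalized Haar coefficients, with textbook inequalities and no Gaussian process. The third is a Chung type law for the local empirical process, at boundary points of the Strassen set whose derivative has bounded or locally infinite variation. It follows from the same two lemmas, a one-dimensional binomial bound, and the Wiener small ball estimate that determines its constants.
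\end{abstract}

\section{Introduction}
Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$. Let $F_n$ be the empirical distribution function of $U_1,\ldots,U_n$, and let $F_n^{-1}(t):=\inf\{u\in[0,1]:F_n(u)\ge t\}$. The empirical and quantile processes are
\[
\alpha_n(t):=\sqrt n\,(F_n(t)-t),\qquad \beta_n(t):=\sqrt n\,(F_n^{-1}(t)-t),\qquad t\in[0,1].
\]
We write $L_n:=\log\log(n\vee e)$. The sup-norm on $[0,1]$ is $\|\cdot\|$, its closed unit ball is $\cB_0$, and $\dist(x,K):=\inf_{h\in K}\|x-h\|$. The Strassen and Finkelstein sets are
\[
\cS_1:=\Big\{\int_0^{\,\cdot}g(u)\,du:\ \int_0^1g^2\le1\Big\},\qquad \cS_2:=\{f\in\cS_1:\ f(1)=0\}.
\]
By a theorem of Finkelstein \cite{Fin}, $\alpha_n/\sqrt{2L_n}$ is almost surely relatively compact with limit set $\cS_2$. Mason \cite{Mas} proved the same for $\alpha_n(a_n\cdot)/\sqrt{2a_nL_n}$, with limit set $\cS_1$, when $a_n\downarrow0$, $na_n\uparrow\infty$ and $na_n/L_n\to\infty$.

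Such laws can be quantified in two ways. A \emph{clustering rate} bounds the distance to the limit set. For Brownian motion the exact exponent $2/3$ was found by Grill \cite{Gri} and Talagrand \cite{Tal}; see also Goodman and Kuelbs \cite{GK}. Berthet \cite{Ber97} treated the increments of $\alpha_n$. A \emph{Chung type law} measures how closely a fixed $f$ in the limit set is approached. Deheuvels \cite{Deh} proved one for the local empirical process when $\int f'^2<1$. When $\int f'^2=1$, exact Brownian rates were obtained for two classes of functions by Gorn and Lifshits \cite{GL} and by Berthet and Lifshits \cite{BL}.

Varron \cite{Var} transferred both kinds of Brownian result to uniform samples. His proofs use Talagrand's Gaussian clustering inequality, two Koml\'os--Major--Tusn\'ady (KMT) theorems, poissonization and depoissonization, Montgomery-Smith's maximal inequality, the laws of Finkelstein and Mason, and two Bahadur--Kiefer theorems. Parts of that argument can be shortened by quoting stronger approximations, such as the Kiefer process approximation in \cite{KMT} or the local inequality of Mason and van Zwet \cite{MvZ}. The clustering rates then still rest on strong approximation and on the Gaussian clustering theorem.

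The proof below quotes none of these results. It is based on three observations.
\begin{enumerate}
\item Each Haar coefficient of the sample, normalized by the \emph{observed} count in its interval, is conditionally a normalized sum of fair signs. Shrinking these coefficients towards $0$ gives an explicit nearby point of the limit set.
\item Functions in $\cS_1$ are H\"older continuous of order $1/2$. A path near $\cS_1$ therefore stays near it after a small change of time. This handles both the variation of $a_n$ and the passage to quantiles, with no oscillation estimate for a random process.
\item The deterministic lemma behind the first observation also accepts Gaussian coefficients. It then gives the comparison with Wiener measure that the Chung type law requires.
\end{enumerate}

Several ingredients are borrowed. Splitting counts dyadically and summing errors along a branch is the scheme of \cite{KMT}; see also Bretagnolle and Massart \cite{BM}. Soft thresholding is the device of Donoho and Johnstone \cite{DJ}, and orthogonal expansions are a standard tool for Gaussian clustering rates \cite{GK,Tal}. As in \cite{Var}, we use Ottaviani's stopping argument and independent blocks along $k^{2k}$. To our knowledge, the direct proof of Proposition \ref{p:cluster} is new. The theorems are stated in \S2 and proved in \S3.

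\section{Main Results}
The following are Theorems 1--3 of \cite{Var}. We begin with the processes on the whole interval.

\begin{theo}\label{t1}
There is a universal $\epsilon_0>0$ such that, for every $\epsilon>\epsilon_0$, almost surely for all large $n$, both $\alpha_n/\sqrt{2L_n}$ and $\beta_n/\sqrt{2L_n}$ belong to $\cS_2+\epsilon L_n^{-2/3}\cB_0$.
\end{theo}

The same rate holds on a shrinking interval.

\begin{theo}\label{t2}
There is a universal $\epsilon_1>0$ with the following property. Let $\epsilon>\epsilon_1$ and suppose that $a_n\downarrow0$, $na_n\uparrow\infty$ and $na_n/L_n^{7/3}\to\infty$. Then almost surely, for all large $n$,
\[
\frac{\alpha_n(a_n\cdot)}{\sqrt{2a_nL_n}}\in\cS_1+\epsilon L_n^{-2/3}\cB_0 .
\]
If in addition $na_n/L_n^{11/3}\to\infty$, the same holds with $\beta_n$ in place of $\alpha_n$.
\end{theo}

\begin{rem}
The only outside tools for these two theorems are the inequalities of Markov, Chernoff--Hoeffding and Doob, and the Borel--Cantelli lemma.
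\end{rem}

For the third theorem, let $\cS_1^{bv}$ (resp.\ $\cS_1^{liv}$) consist of the $f\in\cS_1$ with $\int_0^1f'^2=1$ whose derivative has bounded (resp.\ locally infinite) variation. The rate $\nabla_f$ and the constant $\chi_f>0$ are the Brownian ones, as in \cite{Var}. On $\cS_1^{bv}$, $\nabla_f(L)=L^{2/3}$ and $\chi_f$ is given by equation (3.1) of \cite{GL}. On $\cS_1^{liv}$, $\chi_f=1$ and $\nabla_f$ is given by equation (2.1) of \cite{Ber05}. All we need to know about them is Fact \ref{f:ball} below.

\begin{theo}\label{t3}
Let $f\in\cS_1^{bv}\cup\cS_1^{liv}$ and suppose that
\begin{equation}\label{hyp}
a_n\downarrow0,\qquad na_n\uparrow\infty,\qquad a_nL_n\to0,\qquad \frac{na_n}{L_n\nabla_f^2(L_n)}\to\infty .
\end{equation}
Then, almost surely,
\[
\liminf_{n\to\infty}\ \nabla_f(L_n)\Big\|\frac{\alpha_n(a_n\cdot)}{\sqrt{2a_nL_n}}-f\Big\|=\chi_f .
\]
\end{theo}

\begin{rem}
For Theorem \ref{t3} we quote two published estimates. Fact \ref{f:ball} concerns Wiener measure alone and is also an input in \cite{Var}. Fact \ref{f:bin} concerns a single binomial variable. The transfer to the empirical process is proved in full.
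\end{rem}

\section{Proofs}
The letter $C$ denotes universal constants whose value may change. For $0<a\le1$ put
\[
H_n:=\sqrt n\,\alpha_n,\qquad X_{n,a}:=\frac{\alpha_n(a\,\cdot)}{\sqrt a},\qquad \xi_n:=\frac{X_{n,a_n}}{\sqrt{2L_n}} .
\]

\subsection{Proof of Theorems \ref{t1} and \ref{t2}: empirical processes}
The clustering rate comes from the following bound at a fixed sample size.

\begin{propo}\label{p:cluster}
There is a universal $C_0$ such that, if $L\ge1$ and $na\ge L^{7/3}$, then
\[
\PP\Big(\dist\big(X_{n,a}/\sqrt{2L},\,\cS\big)>C_0L^{-2/3}\Big)\le\exp(-L-L^{1/3}).
\]
Here $\cS=\cS_1$ if $a<1$, and $\cS=\cS_2$ if $a=1$.
\end{propo}

Fix $n$ and $a$ with $m:=na\ge1$, and write $X:=X_{n,a}$. Let $p\ge0$ be the integer with $m\le2^p<2m$. For a dyadic interval $I=(i2^{-j},(i+1)2^{-j}]\subset(0,1]$, said to have level $j$, let $N_I$ be the number of points $U_1/a,\ldots,U_n/a$ in $I$. With $I'$ and $I''$ the left and right halves of $I$, set
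\[
N:=N_{(0,1]},\qquad D_I:=N_{I'}-N_{I''},\qquad s_I(t):=|I|^{-1/2}\int_0^t(\mathbf 1_{I'}-\mathbf 1_{I''}).
\]
We add an index $*$ with $s_*(t):=t$, and regard it as having level $0$ and containing every $t$. The derivatives of the $s_I$ are orthonormal. If $I$ has level $j$, then $0\le s_I\le2^{-j/2}$ and $s_I$ vanishes outside $I$. Let $\cD$ consist of $*$ and the intervals of level less than $p$.

The first lemma is deterministic.

\begin{lem}\label{l:exp}
Let $(g_I)_{I\in\cD}$ be real numbers and $w_I:=(1+g_I^2)^{1/2}$. Suppose that
\begin{equation}\label{coef}
|N-m-\sqrt m\,g_*|\le2w_*^2,\qquad |D_I-\sqrt{N_I}\,g_I|\le2w_I^2\quad(I\ne*).
\end{equation}
Then
\[
\Big\|X-\sum_{I\in\cD}g_Is_I\Big\|\le\frac{CV}{\sqrt m},\qquad\text{where } V:=\max_{0<t\le1}\sum_{I\in\cD,\ I\ni t}w_I^2 .
\]
\end{lem}

\begin{proof}
Fix $t\in(0,1]$. Let $I_j$ be the interval of level $j$ containing $t$, and put $w_j:=w_{I_j}$ and $e_j:=|N_{I_j}^{1/2}-(m2^{-j})^{1/2}|$.

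For $x,y\ge0$ and $u:=|\sqrt y-\sqrt x|$ we have $|y-x|\ge(u\sqrt x+u^2)/2$. Hence, for $w>0$, the bound $|y-x|\le w\sqrt x+2w^2$ forces $u\le2w$. Apply this to $(x,y)=(m,N)$ and to $(x,y)=(N_{I_j},2N_{I_{j+1}})$, noting that $2N_{I_{j+1}}=N_{I_j}\pm D_{I_j}$. We get
\[
e_0\le2w_*,\qquad e_{j+1}^2\le\tfrac12(e_j+2w_j)^2\le\tfrac34e_j^2+6w_j^2\quad(j<p).
\]
Summing gives $\sum_{j\le p}e_j^2\le24V$.

The polygonal interpolation of $X$ at the multiples of $2^{-p}$ is
\[
\overline X=\frac{N-m}{\sqrt m}\,s_*+\sum_{I\in\cD\setminus\{*\}}\frac{D_I}{\sqrt{m|I|}}\,s_I .
\]
Since $F_n$ is monotone, $\sqrt m\,|X(t)-\overline X(t)|\le N_{I_p}\le(1+e_p)^2$. By (\ref{coef}), $|D_{I_j}-(m2^{-j})^{1/2}g_{I_j}|\le2w_j^2+e_jw_j$. As $V\ge1$, it follows that
\[
\sqrt m\,\Big|X(t)-\sum_{I\in\cD}g_Is_I(t)\Big|\le(1+e_p)^2+2w_*^2+\sum_{j<p}(2w_j^2+e_jw_j)\le CV.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cluster}]
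\emph{The coefficients.} With the convention $0/0=0$, put
\[
Z_*:=\frac{N-m}{\sqrt{N\vee m}},\qquad Z_I:=\frac{D_I}{\sqrt{N_I}} .
\]
The choice $g_I=Z_I$ satisfies (\ref{coef}), because
\[
|N-m-\sqrt m\,Z_*|=|Z_*|\big(\sqrt{N\vee m}-\sqrt m\big)\le Z_*^2 .
\]
Given the counts of level $j$, the $D_I$ of that level are independent, and $D_I$ is a sum of $N_I$ independent fair signs. By Hoeffding's inequality, each $Z_I$ conditionally satisfies
\begin{equation}\label{subg}
\PP(|Z|\ge z)\le2e^{-z^2/2},\qquad z>0.
\end{equation}
The variable $Z_*$ satisfies (\ref{subg}) too. Indeed, Chernoff's bound for either tail of $N$ at $x\ge0$ is $e^{-\phi(x)}$, where $\phi(x):=x\log(x/m)-x+m$. Since $\phi''(x)=1/x$, we have $2\phi(x)\ge(x-m)^2/(x\vee m)$, and $Z_*$ is an increasing function of $N$.

\emph{The thresholds.} For $\lambda>0$, the bound (\ref{subg}) implies
\begin{align*}
\EE\, e^{(|Z|-\lambda)_+^2/2}&\le1+2\int_0^\infty ue^{u^2/2}e^{-(u+\lambda)^2/2}\,du\\
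&=1+2\lambda^{-2}e^{-\lambda^2/2}=:M(\lambda).
\end{align*}
Set $x_j:=2^jL^{-1/3}$ and $\lambda_j:=\log(1+x_j)$. The functions $x^{-1/2}\log(1+x)$ and $x\log M(\log(1+x))$ are at most $C\min(x,1/x)^{1/4}$ on $(0,\infty)$. Their sums over the geometric sequence $(x_j)$ are thus at most $C$, which means that
\begin{equation}\label{sums}
\sum_{j\ge0}2^{-j/2}\lambda_j\le CL^{-1/6},\qquad \sum_{j\ge0}2^j\log M(\lambda_j)\le CL^{1/3}.
\end{equation}
Write $\lambda_I:=\lambda_j$ when $I$ has level $j$, and define
\[
h:=\sum_{I\in\cD}\sgn(Z_I)\,(|Z_I|-\lambda_I)_+\,s_I,\qquad Q:=\int_0^1h'^2=\sum_{I\in\cD}(|Z_I|-\lambda_I)_+^2 .
\]
If $a=1$ then $Z_*=0$ and $h(1)=0$. So $h\in\sqrt Q\,\cS$ in all cases.

\emph{The estimate.} Conditioning level by level and using (\ref{sums}), we find $\EE e^{Q/2}\le\prod_{I\in\cD}M(\lambda_I)\le\exp(CL^{1/3})$. Therefore
\[
Q\le2L+CL^{1/3}
\]
outside an event of probability at most $\exp(-L-L^{1/3})$. Assume this bound. Then $\sqrt Q\le\sqrt{2L}+CL^{-1/6}$. Since $\cS$ is convex and $0\in\cS\subset\cB_0$,
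\[
\dist\big(h,\sqrt{2L}\,\cS\big)\le CL^{-1/6}.
\]
Thresholding moves $Z_I$ by at most $\lambda_I$, so (\ref{sums}) gives
\[
\Big\|h-\sum_{I\in\cD}Z_Is_I\Big\|\le CL^{-1/6}.
\]
Finally, $Z_I^2\le2(|Z_I|-\lambda_I)_+^2+2\lambda_I^2$, while $\lambda_j\le j+1$ and $L\le m^{3/7}$. Thus $V\le2Q+C(p+1)^3\le Cm^{3/7}$, and Lemma \ref{l:exp} gives
\[
\Big\|X-\sum_{I\in\cD}Z_Is_I\Big\|\le Cm^{-1/14}\le CL^{-1/6}.
\]
Add the last three displays and divide by $\sqrt{2L}$.
\end{proof}

One blocking lemma will serve all three theorems. It needs only the bound
\begin{equation}\label{doob}
\EE\|H_n(a\,\cdot)\|^2\le16\,na .
\end{equation}
For $a\le1/2$, Doob's $L^2$ inequality for the martingale $H_n(t)/(1-t)$ gives this with $8$ in place of $16$. The symmetry $U_i\mapsto1-U_i$ then covers $a>1/2$.

For large $k$ let $n_k:=\lfloor\exp(k/\log^3k)\rfloor$ and $J_k:=\{n_k,\ldots,n_{k+1}\}$. Let $\ell_k$ be any one of the numbers $L_n$, $n\in J_k$. Then $n_{k+1}/n_k=1+O(\ell_k^{-3})$ and $\ell_k=\log k-3\log\log k+o(1)$. In particular,
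\begin{equation}\label{series}
\sum_k\exp(-\ell_k-\gamma\ell_k^{1/3})<\infty\qquad\text{for every }\gamma>0.
\end{equation}

\begin{lem}\label{l:block}
Suppose that, for large $n$, $a_n\in(0,1]$ is nonincreasing and $na_n$ is nondecreasing. Put $Y_k(a):=X_{n_{k+1},a}/\sqrt{2\ell_k}$. For all large $k$, all nonempty $K\subset\cS_1$ and all $r\in(0,1]$,
\begin{align}
\PP\Big(\max_{n\in J_k}\dist(\xi_n,K)>r\Big)&\le2\,\PP\Big(\dist(Y_k(a_{n_k}),K)>r-C\ell_k^{-3/2}\Big),\label{far}\\
\PP\Big(\min_{n\in J_k}\dist(\xi_n,K)\le r\Big)&\le2\,\PP\Big(\dist(Y_k(a_{n_{k+1}}),K)\le r+C\ell_k^{-3/2}\Big).\label{near}
\end{align}
\end{lem}

\begin{proof}
Each $h\in\cS_1$ satisfies $\|h\|\le1$ and $|h(s)-h(t)|\le|s-t|^{1/2}$. So for any bounded function $x$, any $\theta>0$ and any $\rho\in(0,1]$,
\begin{equation}\label{holder}
\dist\big(\theta x(\rho\,\cdot),K\big)\le\theta\dist(x,K)+|\theta-1|+\sqrt{1-\rho}.
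\end{equation}
Take $a:=a_{n_k}$ for (\ref{far}) and $a:=a_{n_{k+1}}$ for (\ref{near}). For $n\in J_k$ let $y_n:=H_n(a\,\cdot)/\sqrt{2\ell_kn_{k+1}a}$. In the first case $\xi_n=\theta y_n(\rho\,\cdot)$ with $\rho=a_n/a$. In the second, $y_n=\theta\xi_n(\rho\,\cdot)$ with $\rho=a/a_n$. In both cases monotonicity gives $n_k/n_{k+1}\le\rho\le1$ and $\theta=1+O(\ell_k^{-3})$. By (\ref{holder}) we have, respectively,
\begin{align*}
\dist(\xi_n,K)>r\ &\Longrightarrow\ \dist(y_n,K)>r-C\ell_k^{-3/2},\\
\dist(\xi_n,K)\le r\ &\Longrightarrow\ \dist(y_n,K)\le r+C\ell_k^{-3/2}.
\end{align*}
The difference $Y_k(a)-y_n$ is independent of $U_1,\ldots,U_n$. By (\ref{doob}) its norm has second moment $O(\ell_k^{-4})$, so that norm is at most $\ell_k^{-3/2}$ with probability at least $1/2$. Splitting according to the first $n\in J_k$ at which the condition on $\xi_n$ holds proves both inequalities.
\end{proof}

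Take $a_n\equiv1$ and $\cS=\cS_2$ for Theorem \ref{t1}, and $\cS=\cS_1$ for Theorem \ref{t2}. Apply (\ref{far}) with $K=\cS$, $\ell_k=L_{n_k}$ and $r=(C_0+1)\ell_k^{-2/3}$. For large $k$ we have $n_{k+1}a_{n_k}\ge\ell_k^{7/3}$, so Proposition \ref{p:cluster} bounds the right side by $2\exp(-\ell_k-\ell_k^{1/3})$. By (\ref{series}) and the Borel--Cantelli lemma,
\begin{equation}\label{rate}
\limsup_{n\to\infty}L_n^{2/3}\dist(\xi_n,\cS)\le C_0+1\qquad\text{almost surely.}
\end{equation}
This proves the assertions on $\alpha_n$ with $\epsilon_0=\epsilon_1:=2(C_0+1)$.

\subsection{Proof of Theorems \ref{t1} and \ref{t2}: quantile processes}
Keep the same $a_n$ and $\cS$. Let $T:=1$ for Theorem \ref{t1} and $T:=2$ for Theorem \ref{t2}. Put
\[
\tau_n:=\Big(\frac{2L_n}{na_n}\Big)^{1/2},\qquad x_n(s):=\frac{\alpha_n(a_ns)}{\sqrt{2a_nL_n}},\quad 0\le s\le T,
\]
so that $F_n(a_ns)=a_n(s+\tau_nx_n(s))$. In both theorems $na_n/L_n^{11/3}\to\infty$, which says exactly that $\sqrt{\tau_n}=o(L_n^{-2/3})$.

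Apply (\ref{rate}) to the bandwidths $Ta_n$ and rescale to $[0,T]$, which multiplies distances by $\sqrt T<2$. Almost surely, for large $n$, we obtain an absolutely continuous $h_n$ on $[0,T]$ with
\[
h_n|_{[0,1]}\in\cS,\qquad\int_0^Th_n'^2\le1,\qquad\sup_{[0,T]}|x_n-h_n|\le\epsilon_0L_n^{-2/3}.
\]
In particular, $|x_n|\le2$ for large $n$.

For $t\in[0,1]$ let $s:=F_n^{-1}(a_nt)/a_n$. Then $s\le T$. This is clear if $T=1$, and if $T=2$ it follows from $F_n(2a_n)\ge a_n(2-2\tau_n)\ge a_n$. The $U_i$ are almost surely distinct, so $|F_n(a_ns)-a_nt|\le1/n$, that is,
\[
|s-t+\tau_nx_n(s)|\le(na_n)^{-1}\le\tau_n^2 .
\]
Thus $|s-t|\le3\tau_n$ and $|h_n(s)-h_n(t)|\le\sqrt{3\tau_n}$. Uniformly in $t$,
\[
\Big|\frac{\beta_n(a_nt)}{\sqrt{2a_nL_n}}+h_n(t)\Big|=\Big|\frac{s-t}{\tau_n}+h_n(t)\Big|\le\tau_n+\epsilon_0L_n^{-2/3}+\sqrt{3\tau_n}.
\]
The right side is $(\epsilon_0+o(1))L_n^{-2/3}$ and $\cS=-\cS$. Theorems \ref{t1} and \ref{t2} follow.\qed

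\subsection{Proof of Theorem \ref{t3}}
Write $r(L):=\chi_f/\nabla_f(L)$ and let $W$ be a Wiener process on $[0,1]$. The first quoted estimate is due to \cite{GL,BL}, as formulated by Berthet \cite{Ber05}; for (\ref{order}) see \cite{KLT}. The published form has $\nabla_f^2(L)/L$ in place of $L^{1/3}$, and implies the form below by (\ref{order}).

\begin{Fact}\label{f:ball}
Let $f\in\cS_1^{bv}\cup\cS_1^{liv}$ and $0<\delta<1$. There are $c,c',\gamma>0$ such that, for all large $L$,
\begin{equation}\label{order}
cL^{-1}\le r(L)\le c'L^{-2/3},
\end{equation}
and
\begin{align*}
\PP\big(\|W/\sqrt{2L}-f\|\le(1+\delta)r(L)\big)&\ge\exp(-L+\gamma L^{1/3}),\\
\PP\big(\|W/\sqrt{2L}-f\|\le(1-\delta)r(L)\big)&\le\exp(-L-\gamma L^{1/3}).
\end{align*}
\end{Fact}

The second is due to Alfers and Dinges \cite{AD}. Zubkov and Serov \cite{ZS} gave it a short and complete calculus proof. Let $\Phi$ be the standard normal distribution function.

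\begin{Fact}\label{f:bin}
Let $\eta$ be binomial with parameters $n\ge1$ and $q\in(0,1)$. For $x\in[0,n]$ put
\[
\Lambda(x):=x\log\frac{x}{nq}+(n-x)\log\frac{n-x}{n-nq},\qquad z(x):=\sgn(x-nq)\sqrt{2\Lambda(x)} .
\]
Then $\PP(\eta<k)\le\Phi(z(k))\le\PP(\eta\le k)$ for all integers $0<k<n$.
\end{Fact}

These inequalities also hold for $k=0$ and $k=n$, since $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$. Taylor's formula turns them into an inequality of Tusn\'ady type. Cattaneo and Yu \cite[Lemma SA.4]{CY} take this route for $q$ bounded away from $0$ and $1$.

\begin{lem}\label{l:bin}
Let $G$ be standard normal, let $\eta$ be the $\Phi(G)$-quantile of the binomial law with parameters $n$ and $q$, and let $\sigma^2:=nq(1-q)$. Then $|\eta-nq-\sigma G|\le1+G^2$ almost surely.
\end{lem}

\begin{proof}
We have $\Lambda(nq)=\Lambda'(nq)=0$ and $\Lambda''=1/v$, where $v(y):=y(n-y)/n$. By Taylor's formula, $x-nq=z(x)\sqrt{v(y)}$ for some $y\in(0,n)$ between $nq$ and $x$. As $v$ is $1$-Lipschitz and $v(nq)=\sigma^2$, we get $|\sqrt{v(y)}-\sigma|\le|x-nq|/\sqrt{v(y)}=|z(x)|$. Hence
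\[
|x-nq-\sigma z(x)|\le z(x)^2,\qquad 0\le x\le n.
\]
If $\eta\ge1$, Fact \ref{f:bin} gives $z(\eta-1)\le G$. Let $x\ge\eta-1$ be the largest point of $[0,n]$ with $z(x)\le G$. Either $z(x)=G$, or $x=n$ and $0<z(x)\le G$. In both cases $\eta-1-nq\le\sigma G+G^2$. This remains true if $\eta=0$, since $\sigma G+G^2\ge-\sigma^2/4\ge-nq$. The other bound follows on replacing $(\eta,q,G)$ by $(n-\eta,1-q,-G)$.
\end{proof}

A second application of Lemma \ref{l:exp} now gives a version of the local coupling of \cite{MvZ}.

\begin{propo}\label{p:couple}
Let $a\le1/2$, $m:=na\ge1$ and $L\ge1$. A copy $X$ of $X_{n,a}$ and a Wiener process $W$ can be defined together so that, with probability at least $1-10e^{-2L}$,
\[
\|X-W\|\le C\Big(\frac{L+\log m}{\sqrt m}+a\sqrt L\Big).
\]
\end{propo}

\begin{proof}
Use L\'evy's construction $W=\sum_IG_Is_I$, where the $G_I$ are independent standard normal variables indexed by $*$ and all dyadic intervals. By Lemma \ref{l:bin}, generate $N$ from $G_*$ with parameters $(n,a)$. Then, level by level for $I\in\cD\setminus\{*\}$, generate $N_{I'}$ from $G_I$ with parameters $(N_I,1/2)$, empty intervals having empty halves. Finally place $N_I$ independent uniform points in each interval $I$ of level $p$. This produces a copy $X$ of $X_{n,a}$. Condition (\ref{coef}) holds with $g_*:=\sqrt{1-a}\,G_*$ and $g_I:=G_I$ for $I\ne*$.

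Let $y:=L+\log m$. We discard three events.
\begin{itemize}
\item On each of the $2^p$ intervals of level $p$, the function $t\mapsto\sum_{I\in\cD,\,I\ni t}G_I^2$ equals a chi-square variable $\Gamma$ with $\EE e^{\Gamma/4}=2^{(p+1)/2}$. Its maximum exceeds $8y$ with probability at most $2^p2^{(p+1)/2}e^{-2y}\le4e^{-2L}$.
\item On each of these intervals, $W-\sum_{I\in\cD}G_Is_I$ is a Brownian bridge of duration at most $1/m$. Its norm on $[0,1]$ exceeds $\sqrt{y/m}$ with probability at most $2^{p+1}e^{-2y}\le4e^{-2L}$.
\item Since $|G_*-g_*|\le a|G_*|$, this difference exceeds $2a\sqrt L$ with probability at most $2e^{-2L}$.
\end{itemize}
Outside these events $V\le p+1+8y\le Cy$, and Lemma \ref{l:exp} gives the result.
\end{proof}

Call a sequence of triples $(n,a,L)$ \emph{admissible} if, with $m=na$,
\[
L\to\infty,\qquad aL\to0,\qquad m\,r(L)^2/L\to\infty .
\]
Along such a sequence, (\ref{order}) shows that $m\to\infty$ and that eventually $r(L)^3\ge(c/L)(L/m)=c/m$. So each of $\sqrt{L/m}$, $(\log m)/\sqrt m$ and $a$ is $o(r(L))$. The error in Proposition \ref{p:couple}, divided by $\sqrt{2L}$, is therefore $o(r(L))$. Fix $\delta\in(0,1/3)$. By Fact \ref{f:ball}, eventually along any admissible sequence,
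\begin{align}
\PP\big(\|X_{n,a}/\sqrt{2L}-f\|\le(1-2\delta)r(L)\big)&\le2\exp(-L-\gamma L^{1/3}),\label{small}\\
\PP\big(\|X_{n,a}/\sqrt{2L}-f\|\le(1+2\delta)r(L)\big)&\ge\tfrac12e^{-L}.\label{large}
\end{align}

\emph{Lower bound.} Among the numbers $L_n$, $n\in J_k$, choose $\ell_k$ to maximize $r$. By (\ref{hyp}), including the monotonicity of $a_n$ and $na_n$, the triples $(n_{k+1},a_{n_{k+1}},\ell_k)$ are admissible. Also $\ell_k^{-3/2}=o(r(\ell_k))$ by (\ref{order}). Combining (\ref{near}) for $K=\{f\}$ with (\ref{small}), we get for large $k$
\[
\PP\Big(\min_{n\in J_k}\|\xi_n-f\|\le(1-3\delta)r(\ell_k)\Big)\le4\exp(-\ell_k-\gamma\ell_k^{1/3}).
\]
These bounds are summable by (\ref{series}). By the choice of $\ell_k$, almost surely $\|\xi_n-f\|>(1-3\delta)r(L_n)$ for all large $n$.

\emph{Upper bound.} Let $\nu_k:=k^{2k}$, so that $\nu_{k-1}/\nu_k\le k^{-2}$. Abbreviate $a:=a_{\nu_k}$ and $L:=L_{\nu_k}=\log(2k\log k)$, and set
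\[
\zeta_k:=\frac{(H_{\nu_k}-H_{\nu_{k-1}})(a\,\cdot)}{\sqrt{2L(\nu_k-\nu_{k-1})a}},\qquad R_k:=\frac{H_{\nu_{k-1}}(a\,\cdot)}{\sqrt{2L\nu_ka}} .
\]
The $\zeta_k$ are independent, and $\zeta_k$ has the law of $X_{\nu_k-\nu_{k-1},a}/\sqrt{2L}$. The triples $(\nu_k-\nu_{k-1},a,L)$ are admissible and $\sum_k(k\log k)^{-1}=\infty$. By (\ref{large}) and the second Borel--Cantelli lemma, almost surely $\|\zeta_k-f\|\le(1+2\delta)r(L)$ for infinitely many $k$.

By (\ref{doob}), $\EE(L\|R_k\|)^2\le8L/k^2$, which is summable. Thus $\|R_k\|=o(1/L)$ almost surely. Since $\xi_{\nu_k}=(1-\nu_{k-1}/\nu_k)^{1/2}\zeta_k+R_k$, it follows from (\ref{order}) that
\[
\|\xi_{\nu_k}-f\|\le\|\zeta_k-f\|+k^{-2}+\|R_k\|=\|\zeta_k-f\|+o(r(L)).
\]

Together the two bounds give, almost surely,
\[
1-3\delta\le\liminf_{n\to\infty}\frac{\|\xi_n-f\|}{r(L_n)}\le1+2\delta .
\]
Letting $\delta\downarrow0$ along a sequence proves Theorem \ref{t3}.\qed

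\end{document}
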